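# PROTO-DIFFERENTIABILITY IN VECTOR OPTIMIZATION AT SOLUTIONS OF FINITE TYPE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the efficient solution map and the efficient frontier map of a parametric vector optimization problem at degenerate solutions. Consider $C^\infty$ conic problems which are convex in the decision variable, satisfy Robinson's constraint qualification, and have definable (for instance, semialgebraic) cones, the ordering cone being solid. We show that both maps are proto-differentiable of every order at each efficient solution of finite type. For a convex nonlinear program with real-analytic data on the whole space and a polyhedral ordering cone, finite type is also necessary for the solution map to be proto-differentiable under all smooth convex perturbations. For nonlinear programs satisfying a second-order condition and a localization condition, we compute the proto-derivative of the solution map.

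2020 *Mathematics Subject Classification*: 90C29, 90C31, 49J53.

*Key words and phrases*: Vector optimization, Efficient solution map, Efficient frontier map, Proto-derivative, Finite type, Definable set.

## 1. INTRODUCTION

Graphical derivatives of perturbation maps in vector optimization were studied by Tanino [15] and Shi [14] by means of the contingent cone. Proto-differentiability, due to Rockafellar [12], requires in addition that the contingent and adjacent cones to the graph agree. Lee and Huy [8] obtained this property for the frontier map $E$ of a convex problem at a normally efficient point, under a qualification condition. They passed from $E$ to the solution map $S$ by assuming that the Jacobian $\nabla_xf$ of the objective is strictly monotone, and hence invertible.

Tung [16] extended these results to second order, still with strict monotonicity. Luc, Soleimani-damaneh and Zamani [10] treated nonconvex problems at uniformly efficient values, using an injectivity assumption for $S$. Recently Bao and Cao [2] replaced injectivity by the error bound
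$$\operatorname{dist}(x,S(u))\le\kappa\operatorname{dist}(f(u,x),E(u))\quad\text{for feasible }x.\tag{1.1}$$
In all these papers the derivative of $S$ is recovered from that of $E$. This is not possible when $f$ determines the solution only through higher-order terms; (1.1) fails already for the minimization of $x^2$.

Our purpose is to treat such solutions, with degeneracy of any finite order. We approximate the graph of $S$ directly by definable sets and deduce the properties of $E$ afterwards. For smooth conic problems which are convex in $x$, with definable cones, a solid ordering cone and Robinson's constraint qualification, we prove the following.

- If the Lagrangian has type at most $r$ along the critical lines, then $S$ is proto-differentiable of order $q$ for $C^{qr}$ data, and so is $E$ for $C^{qr^2}$ data (Theorem 4.1). We need no rank condition on $\nabla_xf$, no normal or uniform efficiency, no uniqueness of multipliers and no strict complementarity.
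- If the unperturbed problem is a convex nonlinear program with data analytic on $\mathbb R^m$ and a polyhedral ordering cone, then finite type is necessary and sufficient for $S$ to be proto-differentiable under every smooth convex perturbation (Theorem 4.2).

The underlying Theorems 3.1 and 3.2 require neither convexity nor differentiability. For constraint maps with closed graph, their lowest-order case contains the proto-differentiability of $S$ and $E$ obtained by combining Theorems 3.1 and 3.2 of [8]. The higher-order cases need more regularity of the data than [8] does, and they do not cover the nonisolated fibers allowed in [2].

Several tools are borrowed. Our approximation of sets is a variant of the $s$-equivalence of Ferrarotti, Fortuna and Wilson [6], used in the spirit of finite determinacy in singularity theory. For definable sets in optimization, see [7]. The growth condition below is a vector version of uniform second-order growth [3], and convex functions of finite type are handled as in [4].

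Section 2 collects definitions and auxiliary facts. The general theorems are proved in Section 3, and problems of finite type are treated in Section 4. Section 5 gives a formula for the proto-derivative of $S$.

## 2. PRELIMINARIES

Let $C\ne\{0\}$ be a closed convex pointed cone in $\mathbb R^n$, and let $C^*=\{\lambda:\langle\lambda,y\rangle\ge0\ \forall y\in C\}$. We consider
$$(P_u)\qquad\text{Minimize } f(u,x)\quad\text{subject to } x\in\Gamma(u),$$
where $f:\mathbb R^d\times\mathbb R^m\to\mathbb R^n$ is continuous and $\Gamma:\mathbb R^d\rightrightarrows\mathbb R^m$ has closed graph.

**Definition 2.1.** A point $x'\in\Gamma(u)$ *dominates* $x\in\Gamma(u)$ if $f(u,x)-f(u,x')\in C\setminus\{0\}$. The point $x$ is *efficient* (resp. *locally efficient*) if no feasible point (resp. no feasible point near $x$) dominates it. We write $S(u)$ for the set of efficient points and put $E(u)=f(u,S(u))$.

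We fix $\hat x\in S(\hat u)$ and write $z=(u,x)$, $\hat z=(\hat u,\hat x)$, $\hat y=f(\hat z)$. Proto-differentiability of $S$ always refers to $\hat z$, and that of $E$ to $(\hat u,\hat y)$.

**Definition 2.2.** A multifunction $G$ is *proto-differentiable of order $q$* at $\bar z\in\operatorname{gph}G$ if, for every curve $\gamma(t)=\bar z+tw_1+\dots+t^qw_q$,
$$\liminf_{t\to0^+}\frac{\operatorname{dist}(\gamma(t),\operatorname{gph}G)}{t^q}=0\quad\Longrightarrow\quad\lim_{t\to0^+}\frac{\operatorname{dist}(\gamma(t),\operatorname{gph}G)}{t^q}=0 .$$

This says that the contingent and adjacent sets of order $q$ [1] coincide. For $q=1$ it is proto-differentiability in the sense of [12], and the vectors $w_1$ for which the limit is zero form the graph of the proto-derivative $G'_{\bar z}$.

The word *definable* refers to a fixed o-minimal structure on the real field; the reader may take it to mean semialgebraic. We use two facts from [5]. A set described by a first-order formula in definable sets is definable. A definable function on $(0,1)$ has a limit in $[-\infty,\infty]$ at $0$.

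**Definition 2.3.** Let $N$ be a positive integer. A set $\Omega$ is *tame of order $N$* at $\bar z\in\Omega$ if for each $\varepsilon>0$ there is a definable set $Z\ni\bar z$ such that, for $z$ near $\bar z$,
$$\operatorname{dist}(z,Z)\le\varepsilon\|z-\bar z\|^N\ \text{ if }z\in\Omega,\qquad \operatorname{dist}(z,\Omega)\le\varepsilon\|z-\bar z\|^N\ \text{ if }z\in Z.\tag{2.1}$$
A map $F$ is *tame of order $N$* at $\bar z$ if for each $\varepsilon>0$ there is a definable map $\tilde F$ with $\|F(z)-\tilde F(z)\|\le\varepsilon\|z-\bar z\|^N$ near $\bar z$.

By Taylor's formula, a $C^N$ map is tame of order $N$. So is its composition with a locally Lipschitz definable outer map. Since $\bar z\in\Omega\cap Z$, only points within $2\|z-\bar z\|$ of $\bar z$ affect the distances from $z$ to these sets. Hence (2.1) gives
$$|\operatorname{dist}(z,\Omega)-\operatorname{dist}(z,Z)|\le2^N\varepsilon\|z-\bar z\|^N\quad\text{for all $z$ near }\bar z.\tag{2.2}$$

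**Lemma 2.1.** *If $\operatorname{gph}G$ is tame of order $q$ at $\bar z$, then $G$ is proto-differentiable of order $q$ at $\bar z$. For $q=1$ the converse is true.*

*Proof.* Let $\gamma$ be as in Definition 2.2, with $\|\gamma(t)-\bar z\|\le\beta t$ for small $t$, and let $Z$ satisfy (2.1) with $N=q$. The definable function $t^{-q}\operatorname{dist}(\gamma(t),Z)$ has a limit at $0$. By (2.2), it differs from $t^{-q}\operatorname{dist}(\gamma(t),\operatorname{gph}G)$ by at most $(2\beta)^q\varepsilon$ for small $t$. If the latter function has lower limit $0$, its upper limit is therefore at most $2(2\beta)^q\varepsilon$. Now let $\varepsilon\to0$.

Conversely, let $T=\operatorname{gph}G'_{\bar z}$. By compactness of the unit sphere, $\operatorname{dist}(z,\bar z+T)=o(\|z-\bar z\|)$ on $\operatorname{gph}G$. As all vectors of $T$ are adjacent, also $\operatorname{dist}(z,\operatorname{gph}G)=o(\|z-\bar z\|)$ on $\bar z+T$. We obtain $Z$ from $\bar z+T$ by keeping the origin of $T$ and the rays through a finite $\varepsilon/2$-net of its unit vectors. ∎

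We shall use the following conditions, where $r$ is a positive integer.

**(A1)** Near $\hat z$, the map $f$ is Lipschitz with constant $\ell$, and $\operatorname{dist}(x,\Gamma(u))\le\kappa\operatorname{dist}((u,x),\operatorname{gph}\Gamma)$ for some constant $\kappa$.

**(A2)** If $u_k\to\hat u$, $x_k\in\Gamma(u_k)$ and $\operatorname{dist}(f(u_k,x_k)-\hat y,-C)\to0$, then $x_k\to\hat x$.

**(A3)** There are $c>0$ and neighborhoods $U$ of $\hat u$ and $V$ of $\hat x$ such that
$$\operatorname{dist}(f(u,x')-f(u,x),-C)\ge c\|x'-x\|^r$$
whenever $u\in U$, $x\in V$ is locally efficient for $(P_u)$, and $x'\in\Gamma(u)\cap V$.

The estimate in (A1) follows from the Aubin property of $\Gamma$. Condition (A2) excludes distant competitors, and it is automatic in the convex case.

**Lemma 2.2.** *Let $\Gamma(u)$ be convex and $f(u,\cdot)$ be $C$-convex for every $u$. Then* (A1) *and* (A3) *imply* (A2).

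*Proof.* Suppose that a sequence as in (A2) stays outside a closed ball $B\subset V$ centered at $\hat x$. By (A1) there are $x_k^0\in\Gamma(u_k)$ with $x_k^0\to\hat x$. The segment $[x_k^0,x_k]$ meets the boundary of $B$ at a feasible point $x_k'$, and $C$-convexity gives $\operatorname{dist}(f(u_k,x_k')-\hat y,-C)\to0$. A cluster point of $\{x_k'\}$ then violates (A3) at $\hat z$. ∎

Put
$$\psi(u,x,x')=\operatorname{dist}(f(u,x')-f(u,x),-C)+\operatorname{dist}((u,x'),\operatorname{gph}\Gamma).$$

**Lemma 2.3.** *Assume* (A1)–(A3).

(i) *If $(u,x)$ is near $\hat z$ and $x$ is locally efficient for $(P_u)$, then $x\in S(u)$.*

(ii) *There is $c_1>0$ such that $\psi(u,x,x')\ge c_1\|x'-x\|^r$ for all $(u,x)\in\operatorname{gph}S$ near $\hat z$ and all $x'$ near $\hat x$.*

*Proof.* (i) Otherwise there are $(u_k,x_k)\to\hat z$ with $x_k$ locally efficient and dominated by some $x_k'$. By (A2), $x_k'\to\hat x$, and then (A3) forces $x_k'=x_k$, which is absurd.

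(ii) Write $\psi=\psi(u,x,x')$; we may assume $\psi\le1$. By (A1) there is $x''\in\Gamma(u)$ with $\|x''-x'\|\le\kappa\psi$. By (A3), $c\|x''-x\|^r\le(1+\ell\kappa)\psi$. Thus
$$\|x'-x\|\le\big(\kappa+((1+\ell\kappa)/c)^{1/r}\big)\psi^{1/r}.\qquad∎$$

## 3. PROTO-DIFFERENTIABILITY OF THE SOLUTION AND FRONTIER MAPS

Efficiency itself is not preserved when the data are replaced by approximations. We therefore use a test on small spheres, which is stable under such errors.

**Theorem 3.1.** *Let $q,r$ be positive integers. Assume that:*

(i) (A1)–(A3) *hold with exponent $r$;*

(ii) *$C$ is definable, or $r=1$;*

(iii) *$f$ and $\operatorname{gph}\Gamma$ are tame of order $qr$ at $\hat z$.*

*Then $\operatorname{gph}S$ is tame of order $q$ at $\hat z$. In particular, $S$ is proto-differentiable of order $q$.*

*Proof.* Fix $\eta>0$ with $2\kappa\eta<1$ and $2\eta(1+\ell\kappa)<c_1$. Let $\varepsilon\in(0,1)$, and for $z=(u,x)$ put $\delta=\delta(z)=\varepsilon\|z-\hat z\|^q$.

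Given $\varepsilon'>0$, take definable approximations of $f$ and $\operatorname{gph}\Gamma$ of order $qr$ with constant $\varepsilon'$. If $C$ is definable, put $\tilde C=C$. Otherwise $r=1$, and we let $\tilde C$ be the union of the rays through a finite $\varepsilon'$-net of the unit vectors of $C$, so that
$$|\operatorname{dist}(y,-C)-\operatorname{dist}(y,-\tilde C)|\le\varepsilon'\|y\|.$$
Let $\tilde\psi$ be the definable function obtained by substituting these approximations in $\psi$.

If $z$ is near $\hat z$ and $\|x'-x\|\le\delta$, then $\|(u,x')-\hat z\|\le2\|z-\hat z\|$ and $\|f(u,x')-f(u,x)\|\le\ell\delta$. Since $\delta^r=\varepsilon^r\|z-\hat z\|^{qr}$, estimate (2.2) allows us to choose $\varepsilon'$ so small that
$$|\tilde\psi(u,x,x')-\psi(u,x,x')|\le\eta\delta^r\quad\text{for $z$ near $\hat z$ and }\|x'-x\|\le\delta.\tag{3.1}$$
Consider the definable set
$$Z_\varepsilon=\{(u,x):\ \tilde\psi(u,x,x)\le\eta\delta^r,\ \ \tilde\psi(u,x,x')\ge(c_1-\eta)\delta^r\text{ whenever }\|x'-x\|=\delta\}.$$
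By (3.1) and Lemma 2.3(ii), $Z_\varepsilon$ contains all points of $\operatorname{gph}S$ near $\hat z$.

Conversely, let $z=(u,x)\in Z_\varepsilon$ be near $\hat z$, with $z\neq\hat z$. By (3.1), $\operatorname{dist}(z,\operatorname{gph}\Gamma)\le2\eta\delta^r$. So (A1) provides $x_0\in\Gamma(u)$ with $\|x_0-x\|\le2\kappa\eta\delta^r<\delta$. The set
$$\Delta=\{x'\in\Gamma(u):\ \|x'-x\|\le\delta,\ f(u,x')\in f(u,x_0)-C\}$$
is nonempty and compact. If some $x'\in\Delta$ had $\|x'-x\|=\delta$, we would get
$$(c_1-2\eta)\delta^r\le\psi(u,x,x')\le\|f(u,x_0)-f(u,x)\|\le2\ell\kappa\eta\delta^r,$$
contrary to the choice of $\eta$. Hence $\Delta$ lies in the open ball of radius $\delta$ about $x$.

Take $\lambda_0\in\operatorname{int}C^*$ and let $x^*$ minimize $\langle\lambda_0,f(u,\cdot)\rangle$ on $\Delta$. A point of the ball dominating $x^*$ would belong to $\Delta$ and give a smaller value. So $x^*$ is locally efficient, and $x^*\in S(u)$ by Lemma 2.3(i). Therefore $\operatorname{dist}(z,\operatorname{gph}S)\le\varepsilon\|z-\hat z\|^q$. This proves (2.1), and Lemma 2.1 applies. ∎

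For $q=1$ the proof shows that $\operatorname{gph}S'_{\hat z}$ is the intersection of the contingent cones to the sets $Z_\varepsilon$ at $\hat z$. The proto-derivative is thus determined by approximations of order $r$ of the data.

**Theorem 3.2.** *In Theorem 3.1, let $f$ and $\operatorname{gph}\Gamma$ be tame of order $qr^2$. Then $\operatorname{gph}E$ is tame of order $q$ at $(\hat u,\hat y)$. In particular, $E$ is proto-differentiable of order $q$.*

*Proof.* Put $\Pi(z)=(u,f(z))$ and $N=qr$. By Theorem 3.1, $\operatorname{gph}S$ is tame of order $N$. For $z\in\operatorname{gph}S$ near $\hat z$, Lemma 2.3(ii) gives
$$c_1\|x-\hat x\|^r\le\psi(\hat u,\hat x,x)\le\|f(z)-\hat y\|+(\ell+1)\|u-\hat u\|.$$
Hence there is a constant $M$ with
$$\|z-\hat z\|^r\le M\|\Pi(z)-\Pi(\hat z)\|.\tag{3.2}$$

For $\varepsilon\in(0,1/4)$, let $Z$ and $\tilde\Pi$ be definable approximations of $\operatorname{gph}S$ and $\Pi$ of order $N$ with constant $\varepsilon$. Intersect $Z$ with a ball about $\hat z$ so small that all the local estimates hold on the ball of twice the radius. Put $W=\tilde\Pi(Z)$, a definable set containing $\Pi(\hat z)$.

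Each $z\in\operatorname{gph}S$ near $\hat z$ has a partner $z'\in Z$ with $\|z-z'\|\le2\varepsilon\|z-\hat z\|^N$. Each $z'\in Z$ has a partner $z\in\operatorname{gph}S$ with $\|z-z'\|\le2\varepsilon\|z'-\hat z\|^N$. In both cases $\|z'-\hat z\|\le2\|z-\hat z\|$, so (3.2) yields
$$\|\tilde\Pi(z')-\Pi(z)\|\le\varepsilon\|z'-\hat z\|^N+(\ell+1)\|z-z'\|\le M_1\varepsilon\|\Pi(z)-\Pi(\hat z)\|^q,\tag{3.3}$$
where $M_1=2^N(2\ell+3)M^q$ does not depend on $\varepsilon$.

By (A2), the points of $\operatorname{gph}E$ near $\Pi(\hat z)$ have the form $\Pi(z)$ with $z\in\operatorname{gph}S$ near $\hat z$. Thus (3.3) gives the first estimate of (2.1) for $\operatorname{gph}E$ and $W$, with constant $M_1\varepsilon$. If $M_1\varepsilon\le1/2$, then (3.3) also implies $\|\Pi(z)-\Pi(\hat z)\|\le2\|\tilde\Pi(z')-\Pi(\hat z)\|$. This gives the second estimate, with constant $2^qM_1\varepsilon$. ∎

**Remark 3.1.** Suppose, as in Theorems 3.1 and 3.2 of [8] taken together, that $\operatorname{gph}\Gamma$ is convex, $\hat u\in\operatorname{int}\operatorname{dom}\Gamma$, $f$ is $C$-convex and $C^1$, and $\nabla_xf(\hat z)$ is injective. Suppose also that $\hat x$ is normally efficient [15]: every nonzero $\lambda\in C^*$ for which $\hat x$ minimizes $\langle\lambda,f(\hat u,\cdot)\rangle$ on $\Gamma(\hat u)$ lies in $\operatorname{int}C^*$. Then $\Gamma$ is proto-differentiable, has the Aubin property and is lower semicontinuous at $\hat u$ [13].

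If (A3) with $r=1$ failed along points $u_k,x_k,x_k'$, each $x_k$ would minimize $\langle\lambda_k,f(u_k,\cdot)\rangle$ on $\Gamma(u_k)$ for a unit vector $\lambda_k\in C^*$, by convexity. Along a subsequence, $\lambda_k\to\lambda\in\operatorname{int}C^*$ and $(x_k'-x_k)/\|x_k'-x_k\|\to v$. Then $\nabla_xf(\hat z)v\in-C$ and $\langle\lambda,\nabla_xf(\hat z)v\rangle\ge0$, so $\nabla_xf(\hat z)v=0$, a contradiction. By Lemmas 2.1 and 2.2, this situation is covered by the case $q=r=1$ of our theorems.

The next example shows that, for $q=1$, the order in Theorem 3.1(iii) cannot be lowered.

**Example 3.1.** Let $r\ge2$, $C=\mathbb R_+$, $\Gamma\equiv\mathbb R$, $\hat z=0$ and $f(u,x)=|x-\varphi(u)|^r$, where $\varphi(u)=u\sin\log|u|$ and $\varphi(0)=0$. Conditions (A1)–(A3) hold. The map $f$ is tame of order $r-1$ because $f=O(\|z\|^r)$. But $S(u)=\{\varphi(u)\}$, and $(1,0)$ is contingent and not adjacent to $\operatorname{gph}S$.

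## 4. PROBLEMS OF FINITE TYPE

From now on $\operatorname{int}C\neq\emptyset$, a vector $e\in\operatorname{int}C$ is fixed, and
$$\Gamma(u)=\{x:\ g(u,x)\in K\},\qquad g=(g_1,\dots,g_p),\quad K=K_1\times\dots\times K_p.$$
Here the $K_j$ are closed convex cones in Euclidean spaces, $K^\circ$ is the polar of $K$, and $f,g$ are at least $C^1$. The problem is *convex in $x$* if $\langle\lambda,f(u,\cdot)\rangle$ and $\langle\mu,g(u,\cdot)\rangle$ are convex for all $u$, all $\lambda\in C^*$ and all $\mu\in K^\circ$.

We assume Robinson's constraint qualification
$$0\in\operatorname{int}\big(g(\hat z)+\nabla_xg(\hat z)\mathbb R^m-K\big).\tag{4.1}$$
It persists at nearby feasible points. By [3, Theorem 2.87] it gives a constant $\kappa_0$ with
$$\operatorname{dist}(x,\Gamma(u))\le\kappa_0\operatorname{dist}(g(u,x),K)\quad\text{near }\hat z.\tag{4.2}$$
Since $f$ and $g$ are locally Lipschitz, (A1) follows.

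Put $L(z,\lambda,\mu)=\langle\lambda,f(z)\rangle+\langle\mu,g(z)\rangle$ and
$$\mathcal M(z)=\{(\lambda,\mu)\in C^*\times K^\circ:\ \langle\lambda,e\rangle=1,\ \nabla_xL(z,\lambda,\mu)=0,\ \langle\mu,g(z)\rangle=0\}.$$
If $x$ is locally efficient, then $(x,0)$ locally minimizes $\tau$ over the pairs $(x',\tau)$ with $f(u,x')-f(z)-\tau e\in-C$ and $g(u,x')\in K$. For $z$ near $\hat z$ this scalar problem satisfies Robinson's condition, so $\mathcal M(z)\neq\emptyset$ by [3, Theorem 3.9].

Moreover, if $z_k\to\hat z$, then every sequence $(\lambda_k,\mu_k)\in\mathcal M(z_k)$ is bounded and has its cluster points in $\mathcal M(\hat z)$. Indeed, an unbounded sequence would produce $\mu\in K^\circ\setminus\{0\}$ with $\nabla_xg(\hat z)^T\mu=0$ and $\langle\mu,g(\hat z)\rangle=0$, contrary to (4.1).

The critical directions associated with $\mu$ form the cone
$$D(\mu)=\{v:\ \nabla_xf(\hat z)v\in-C,\ \ \nabla_xg(\hat z)v\in K-K,\ \ \langle\mu_j,\nabla_xg_j(\hat z)v\rangle=0\ \ \forall j\}.$$

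**Definition 4.1.** Let $f,g$ be $C^r$. The solution $\hat x$ has *type at most $r$* if, for every $(\lambda,\mu)\in\mathcal M(\hat z)$ and every $v\in D(\mu)\setminus\{0\}$, the function
$$h(s)=L(\hat u,\hat x+sv,\lambda,\mu)$$
satisfies $h^{(i)}(0)>0$ for some $i$ with $2\le i\le r$. It has *finite type* if this holds for some $r$.

The condition involves only the unperturbed problem. For $r=1$ it means that all the cones $D(\mu)$ are trivial. For $r=2$ it is a strong second-order sufficient condition.

**Lemma 4.1.** *Let $f,g$ be $C^r$ and let $\hat x$ have type at most $r$. If $r\ge3$, let the problem be convex in $x$. Then there are no sequences $z_k=(u_k,x_k)\to\hat z$, $x_k'\to\hat x$ and $(\lambda_k,\mu_k)\in C^*\times K^\circ$ converging to some $(\lambda,\mu)\in\mathcal M(\hat z)$ such that $x_k,x_k'\in\Gamma(u_k)$, $s_k:=\|x_k'-x_k\|>0$, and*
$$\nabla_xL(z_k,\lambda_k,\mu_k)=o(s_k^{r-1}),\quad\langle\mu_k,g(z_k)\rangle=o(s_k^r),\quad\operatorname{dist}(f(u_k,x_k')-f(z_k),-C)=o(s_k^r).$$
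*In particular,* (A3) *holds with exponent $r$.*

*Proof.* Suppose that such sequences exist. We may assume that $v_k=(x_k'-x_k)/s_k\to v$. Then $\nabla_xf(\hat z)v\in-C$ and $\nabla_xg(\hat z)v\in K-K$. Put
$$h_k(s)=L(u_k,x_k+sv_k,\lambda_k,\mu_k)-L(z_k,\lambda_k,\mu_k).$$
The assumptions give
$$h_k(s_k)\le\langle\mu_k,g(u_k,x_k')\rangle+o(s_k^r)\le o(s_k^r).\tag{4.3}$$
Also $h_k(s_k)=o(s_k)$, because $\nabla_xL(\hat z,\lambda,\mu)=0$. So both $\langle\mu_k,g(u_k,x_k')\rangle$ and $\langle\mu_k,g(z_k)\rangle$ are $o(s_k)$. Each is a sum over $j$ of nonpositive terms, so each term is $o(s_k)$. Subtracting corresponding terms and dividing by $s_k$, we get $\langle\mu_j,\nabla_xg_j(\hat z)v\rangle=0$. Thus $v\in D(\mu)\setminus\{0\}$, which is impossible if $r=1$.

If $r=2$, then (4.3) and Taylor's formula give $h''(0)\le0$, a contradiction.

If $r\ge3$, the convex function $h_k(s)-h_k'(0)s$ is nonnegative and nondecreasing on $[0,s_k]$. By (4.3), its value at $s_k$ is $o(s_k^r)$. Taylor's formula then shows that the polynomials
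$$\tau\mapsto\sum_{i=2}^r\frac{h_k^{(i)}(0)}{i!}\,s_k^{i-r}\tau^i$$
tend to zero uniformly on $[0,1]$. Hence their coefficients tend to zero, and $h^{(i)}(0)=\lim h_k^{(i)}(0)=0$ for $2\le i\le r$. This is again a contradiction.

Finally, a failure of (A3) would produce such sequences, with $(\lambda_k,\mu_k)\in\mathcal M(z_k)$. ∎

**Theorem 4.1.** *Let $q,r$ be positive integers. Assume that:*

(i) *$C$ and $K$ are definable, $\operatorname{int}C\ne\emptyset$, and* (4.1) *holds;*

(ii) *$\hat x$ has type at most $r$;*

(iii) *the problem is convex in $x$, or else $r\le2$ and* (A2) *holds.*

*If $f,g$ are $C^{qr}$, then $S$ is proto-differentiable of order $q$. If they are $C^{qr^2}$, so is $E$. For $C^\infty$ data, both maps are proto-differentiable of every order.*

*Proof.* Conditions (A1)–(A3) follow from (4.2) and Lemmas 4.1 and 2.2. Let $f,g$ be $C^N$. Then $f$ is tame of order $N$. Let $\tilde g$ be the Taylor polynomial of $g$ of degree $N$ at $\hat z$. The definable set
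$$Z=\{z:\ \operatorname{dist}(\tilde g(z),K)\le\varepsilon\|z-\hat z\|^N\}$$
contains $\operatorname{gph}\Gamma$ near $\hat z$. By (4.2), its points near $\hat z$ satisfy $\operatorname{dist}(z,\operatorname{gph}\Gamma)\le2\kappa_0\varepsilon\|z-\hat z\|^N$. So $\operatorname{gph}\Gamma$ is tame of order $N$, and Theorems 3.1 and 3.2 apply. ∎

The theorem covers, in particular, semidefinite and second-order cone constraints. We do not claim that the smoothness required for $E$ is optimal.

We now turn to necessity. Consider a problem with data $f^0,g^0$ depending on $x$ only. A *smooth convex perturbation* of it is a family $(P_u)$, $u\in\mathbb R^d$, with $C^\infty$ data, convex in $x$, such that $f(\hat u,\cdot)=f^0$ and $g(\hat u,\cdot)=g^0$.

**Theorem 4.2.** *Let $C$ be polyhedral with nonempty interior, and let each $K_j$ be $\mathbb R_-$ or $\{0\}\subset\mathbb R$. Let $f^0,g^0$ be real-analytic on $\mathbb R^m$ and define a convex problem. Let $\hat x$ be an efficient solution satisfying* (4.1). *The following statements are equivalent:*

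(a) *$\hat x$ has finite type;*

(b) *there are no $(\lambda,\mu)\in\mathcal M(\hat z)$ and $v\in D(\mu)\setminus\{0\}$ for which $L(\hat u,\cdot,\lambda,\mu)$ is constant on $\hat x+\mathbb Rv$;*

(c) *for every smooth convex perturbation, $S$ and $E$ are proto-differentiable of every order;*

(d) *for every smooth convex perturbation with one real parameter, $S$ is proto-differentiable.*

*Proof.* Theorem 4.1 gives (a)⇒(c), and (c)⇒(d) is trivial.

(b)⇒(a). The triples $(\lambda,\mu,v)$ with $(\lambda,\mu)\in\mathcal M(\hat z)$, $v\in D(\mu)$ and $\|v\|=1$ form a compact set. Those with $h^{(i)}(0)=0$ for $2\le i\le r$ form a decreasing sequence of closed subsets. By (b) and analyticity, their intersection is empty, so one of them is empty. Since $h$ is convex and $h'(0)=0$, its first nonzero derivative at $0$ is positive. Thus (a) holds.

(d)⇒(b). Suppose that $(\lambda,\mu,v)$ violates (b). We may take $\hat x=0$, $\hat u=0$ and $\|v\|=1$. Let $a_1,\dots,a_l$ be nonzero generators of $C^*$, and let $I$ index those lying in the smallest face of $C^*$ that contains $\lambda$. Then $\lambda=\sum_{i\in I}\alpha_ia_i$ with all $\alpha_i>0$. As this face is exposed, there is $b\in C$ with $\langle a_i,b\rangle=0$ for $i\in I$ and $\langle a_i,b\rangle>0$ for $i\notin I$. Let $J$ consist of the indices of the equality constraints and of the inequality constraints with $\mu_j>0$.

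We claim that
$$\langle a_i,f^0\rangle\ (i\in I)\ \text{ and }\ g_j^0\ (j\in J)\ \text{ are constant on every line parallel to }v.\tag{4.4}$$
The equality constraints are affine and have slope zero along $v$, since $v\in D(\mu)$. The other functions in (4.4) are convex, and a positive combination of them is constant on $\mathbb Rv$. Hence each is affine on $\mathbb Rv$. Their slopes are nonpositive because $v\in D(\mu)$, so all the slopes vanish. A finite convex function which is constant on one line is constant on every parallel line [11, Theorem 8.6]. This proves (4.4).

Put $\omega(u)=\exp(-1/u^2)$ and $\theta(u)=1+\cos\log|u|$. Both $\omega$ and $\omega\theta$, extended by $0$ at $u=0$, are $C^\infty$. Define a smooth convex perturbation by
$$f(u,x)=f^0(x)-u\langle v,x\rangle b+\omega(u)\big(\|x\|^2-\theta(u)\langle v,x\rangle\big)e,$$
$$g_j(u,x)=g_j^0(x)\quad(j\in J),\qquad g_j(u,x)=g_j^0(x)-u\quad(j\notin J).$$

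First let $u>0$ and $\theta(u)=0$. Then $0\in\Gamma(u)$. Every $x\in\Gamma(u)$ satisfies $\langle\mu,g^0(x)\rangle\le0$, and $0$ minimizes the unperturbed Lagrangian. Since $\langle\lambda,b\rangle=0$, it follows that
$$\langle\lambda,f(u,x)\rangle\ge\langle\lambda,f(u,0)\rangle+\omega(u)\|x\|^2\qquad\forall x\in\Gamma(u).$$
So $0\in S(u)$. Such $u$ accumulate at $0$, and therefore $(1,0)$ is contingent to $\operatorname{gph}S$.

Next let $u>0$ be small, $\theta(u)\ge1$, $x\in\Gamma(u)$ and $\|x\|\le\eta u$, where $\eta>0$ is a small constant independent of $u$. The constraints with $j\notin J$ are inactive at $x$. By (4.4), $x+sv$ is feasible for small $s>0$. The derivative of $\langle a_i,f(u,\cdot)\rangle$ at $x$ along $v$ equals
$$\langle a_i,\nabla f^0(x)v\rangle-u\langle a_i,b\rangle+\omega(u)\big(2\langle v,x\rangle-\theta(u)\big)\langle a_i,e\rangle.$$
The last term is negative. For $i\in I$, the first two terms vanish. For $i\notin I$, the first term is at most a constant multiple of $\eta u$, because $\nabla f^0(0)v\in-C$; so the first two terms have a negative sum if $\eta$ is small enough. Hence $x+sv$ dominates $x$ for small $s>0$, and $x\notin S(u)$.

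Since $\theta\ge1$ on $[t_k/2,2t_k]$ for $t_k=\exp(-2\pi k)$, the vector $(1,0)$ is not adjacent to $\operatorname{gph}S$. Thus (d) fails. ∎

Our first example lies outside the scope of the earlier results on $S$ discussed in Section 1. The other two show that convexity and definability cannot be removed from Theorem 4.1. In all three there are no constraints and $\hat z=0$.

**Example 4.1.** Let $C=\mathbb R^2_+$ and $f(u,x)=(x_1,\,-x_1+x_2^4-4a(u)x_2)$, where $a$ is any $C^4$ function with $a(0)=0$. The type is at most $4$, so $S(u)=\mathbb R\times\{a(u)^{1/3}\}$ is proto-differentiable. The matrix $\nabla_xf(0)$ is singular and (1.1) fails. For $a(u)=u^3$ we have $S'_{\hat z}(\zeta)=\mathbb R\times\{\zeta\}$, whereas formula (3.1) of [8] would give $\mathbb R^2$. For $a(u)=u$, the map $S$ is not semi-differentiable.

**Example 4.2.** Let $C=\mathbb R_+$ and $f(u,x)=(x^2-u^2)^2+x\,\omega(u)\sin\log|u|$. The data are $C^\infty$, the type is at most $4$, and (A2) holds. When the sine vanishes, $S(u)=\{\pm u\}$. When it is positive, $S(u)\subset(-\infty,0]$. So $(1,1)$ is contingent but not adjacent to $\operatorname{gph}S$.

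**Example 4.3.** The function $\varphi(s)=s^3(2+\sin\log s)$, $\varphi(0)=0$, is convex on $[0,1]$. Let
$$A=\{a\in\mathbb R^2:\ 0\le a_1\le1,\ \varphi(a_1)\le a_2\le3\},$$
and let $C^*$ be the cone generated by $\{1\}\times A$. The map $f(u,x)=(x_1^2/2+x_2^4/4,\,-x_1,\,-x_2)$ is $C$-convex, and the type is at most $4$. Linear scalarization gives $S(u)=\{x:(x_1,x_2^3)\in A\}$. The vector $(1,1)$ is contingent but not adjacent to this set, so $S$ is not proto-differentiable.

## 5. COMPUTATION OF THE PROTO-DERIVATIVE OF THE SOLUTION MAP

For nonlinear programs of type at most $2$, the proto-derivative can be written down, and $C$ need not be definable. The selection of constraints by a second-order system follows the scalar theory; see [3, 9].

Let each $K_j$ be $\mathbb R_-$ or $\{0\}\subset\mathbb R$. Derivatives without an argument are taken at $\hat z$. For $w\in\mathbb R^d\times\mathbb R^m$ put
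$$I=\{j:g_j(\hat z)=0\},\qquad I(w)=\{j\in I:\nabla g_jw=0\}.$$
A set $J\subset I(w)$ containing all equality indices is called *admissible for $w$* if $\nabla g_jw\in K_j$ for all $j\in I$ and some $w'$ satisfies
$$\nabla g_jw'+\nabla^2g_j(w,w)\le0\quad(j\in I(w)),\quad\text{with equality for }j\in J.\tag{5.1}$$
Put $Q_J=\{v:\nabla_xf\,v\in-C,\ \nabla_xg_jv\in K_j\ (j\in J)\}$.

**Theorem 5.1.** *In this setting, assume that:*

(i) *$f,g$ are $C^2$, $\operatorname{int}C\neq\emptyset$, and* (4.1) *holds;*

(ii) *$\hat x$ has type at most $2$;*

(iii) (A2) *holds, as it does when the problem is convex in $x$.*

*Then $S$ is proto-differentiable. Moreover, $\xi\in S'_{\hat z}(\zeta)$ if and only if there are a set $J$ admissible for $w=(\zeta,\xi)$ and a pair $(\lambda,\mu)\in\mathcal M(\hat z)$, with $\mu_j=0$ for $j\notin J$, such that*
$$\langle\nabla^2_{xu}L(\hat z,\lambda,\mu)\zeta+\nabla^2_{xx}L(\hat z,\lambda,\mu)\xi,\ v\rangle\ge0\qquad\forall v\in Q_J.\tag{5.2}$$

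*Proof.* Denote the first factor in (5.2) by $Hw$. We show that contingent vectors satisfy the stated condition, and that vectors satisfying it are adjacent.

Let $z_k=\hat z+t_kw_k\in\operatorname{gph}S$ with $t_k\to0^+$ and $w_k\to w$, and take $(\lambda_k,\mu_k)\in\mathcal M(z_k)$. We may assume that $(\lambda_k,\mu_k)\to(\lambda,\mu)$ and that $J=\{j:g_j(z_k)=0\}$ does not depend on $k$. Then $\nabla g_jw\in K_j$ for $j\in I$, $J\subset I(w)$, and $\mu_k,\mu$ vanish outside $J$. For $j\in I(w)$,
$$2t_k^{-2}g_j(z_k)=\nabla g_j\big(2(w_k-w)/t_k\big)+\nabla^2g_j(w,w)+o(1).$$
So (5.1) is solvable with arbitrarily small errors. Polyhedral cones being closed, it is solvable, and $J$ is admissible. For $v\in Q_J$ we have
$$0=\langle\nabla_xL(z_k,\lambda_k,\mu_k),v\rangle=\langle\nabla_xL(\hat z,\lambda_k,\mu_k),v\rangle+t_k\langle Hw,v\rangle+o(t_k).$$
The first term on the right is nonpositive, and (5.2) follows.

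Conversely, let $J$, $w'$ and $(\lambda,\mu)$ be as stated, and let $t_k\to0^+$. By (5.1) and (4.2), there are
$$z_k=(u_k,x_k)=\hat z+t_kw+\tfrac12t_k^2w'+o(t_k^2)\in\operatorname{gph}\Gamma$$
with $g_j(z_k)=o(t_k^2)$ for $j\in J$. By (5.2), $-Hw$ lies in the polar of $Q_J$. This polar is the closure of
$$\{\nabla_xL(\hat z,\lambda',\mu'):\ \lambda'\in C^*,\ \mu'\in K^\circ,\ \mu_j'=0\ (j\notin J)\}.$$
Choose such pairs $(\lambda_k',\mu_k')$ with $\nabla_xL(\hat z,\lambda_k',\mu_k')\to-Hw$. Repeating terms if necessary, we can arrange that $t_k(\lambda_k',\mu_k')\to0$. Then $(\lambda_k,\mu_k)=(\lambda,\mu)+t_k(\lambda_k',\mu_k')$ satisfies
$$\nabla_xL(z_k,\lambda_k,\mu_k)=o(t_k),\qquad\langle\mu_k,g(z_k)\rangle=o(t_k^2).$$

By (A2), the sets $\{x\in\Gamma(u_k):f(u_k,x)\in f(z_k)-C\}$ are compact for large $k$ and shrink to $\hat x$. Minimizing $\langle\lambda_0,f(u_k,\cdot)\rangle$ on them, with $\lambda_0\in\operatorname{int}C^*$, gives points $x_k'\in S(u_k)$. If $\|x_k'-x_k\|/t_k$ were bounded away from zero along a subsequence, Lemma 4.1 with $r=2$ would be violated. Hence $(u_k,x_k')=\hat z+t_kw+o(t_k)$, and $w$ is adjacent to $\operatorname{gph}S$. ∎
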